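\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Path storage in the particle filter:\\ a counterexample and a short proof of a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the theorem of Jacob, Murray and Rubenthaler that a
particle filter with $N$ particles and bounded weights has, after $T$ steps, an
ancestry tree of expected size at most $T+CN\log N$. That statement cannot be
proved at full strength, because it is false: we construct a model satisfying
its hypothesis whose expected tree size exceeds $T+cN^{33/32}$. We prove the
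same conclusion, in under a page, when the hypothesis on the weights is replaced
by the usual strong mixing condition on the transition density. The constant is
explicit and does not depend on the weights, and the expected distance to the
most recent common ancestor is $O(N)$.
\end{abstract}

\section{Introduction}

Take a state-space model with initial law $\mu$, transition density
$f(x'\mid x)$ and measurement density $g(y\mid x)>0$, and let
$y=(y_1,y_2,\ldots)$ be the observations. The bootstrap particle filter
\citep{gordon} with $N\ge2$ particles and multinomial resampling starts from
independent draws $x_0^1,\ldots,x_0^N$ from $\mu$, with weights $w_0^i=1/N$. At
each time $t\ge1$, independently for $i=1,\ldots,N$, it
\begin{itemize}
\item draws a parent $a_t^i$, equal to $j$ with probability $w_{t-1}^j$;
\item draws a position $x_t^i\sim f(\cdot\mid x_{t-1}^{a_t^i})$.
\end{itemize}
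It then computes normalised weights $w_t^i\propto g(y_t\mid x_t^i)$.

To store the $N$ paths alive at time $T$, one only needs the particles with a
descendant at that time. Their indices are given by
\[
I_T=\{1,\ldots,N\},\qquad I_{t-1}=\{a_t^i:i\in I_t\},
\]
and they form the ancestry tree. Put $K_t=|I_t|$, so that
$1\le K_0\le\cdots\le K_T=N$. The number of nodes, and the distance to the most
recent common ancestor ($T$ if there is none), are
\[
n_T=\sum_{t=0}^TK_t,\qquad d_T=\sum_{t=1}^T\1\{K_t>1\}.
\]
In particular $n_T\ge T+1+d_T$.

\citet{jmr} state that, if $g$ is bounded above and away from zero, then the
expectations of $d_T$ and $n_T-T$ are $O(N\log N)$ uniformly in $T$. They argue
by comparison with a resampling scheme that ignores the weights. \citet{kjjs20}
studied the genealogy of a fixed number of leaves as $N\to\infty$, and found the
time scale $N$ under bounds on both $f$ and $g$. \citet{rub} gave a
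counterexample to a transition formula used in that work. \citet{kjjs24}
repaired the analysis by conditioning on the positions of all the particles.
Their article is the closest to our positive result, and we take this
conditioning from it. We know of no earlier counterexample to the bounds of
\citet{jmr} themselves.

Section~\ref{sec:size} states the results, locates the error in the original
argument and proves the corrected bounds. Section~\ref{sec:counter} constructs
the counterexample, using a concentration inequality proved in the appendix.

\section{Size of the ancestry tree}\label{sec:size}

\subsection{Results}

We write $\E_y$ for the expectation over the algorithm with the observations
fixed, and $\bar\E$ when the observations are also drawn from the model. The
hypothesis of \citet{jmr} is the following.

\begin{assumption}\label{as:g}
There is $\epsilon\in(0,1]$ such that
$\sqrt\epsilon\le g(y\mid x)\le1/\sqrt\epsilon$ for all $x$ and $y$.
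\end{assumption}

Their Theorems 1 and 2 assert that it implies the bounds $\Delta_1N\log N$ and
$T+\Delta_2N\log N$ on the expectations of $d_T$ and $n_T$, with $\Delta_1$ and
$\Delta_2$ independent of $N$ and $T$. Both assertions fail for every
$\epsilon<1$. This is so for either meaning of the expectation, and even if the
constants may depend on the model and on the observation sequence.

\begin{theorem}\label{thm:false}
For every $\epsilon\in(0,1)$ there exist a state-space model satisfying
Assumption~\ref{as:g}, a constant $c>0$ and times $T_M$ such that, with
$N=M^{32}$ and $T=T_M$:
\begin{enumerate}
\item[(a)] $\bar\E[n_T]-T\ge\bar\E[d_T]\ge cN^{33/32}$ for all large integers $M$;
\item[(b)] for almost every sequence $y$ generated by the model,
$\E_y[n_T]-T\ge\E_y[d_T]\ge cN^{33/32}$ for infinitely many $M$.
\end{enumerate}
\end{theorem}

A change of hypothesis is therefore unavoidable. We move it from $g$ to $f$.

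\begin{assumption}\label{as:f}
There is $\kappa\in(0,1]$ such that $f(x'\mid x)\ge\kappa f(x'\mid z)$ for all
states $x$, $z$ and $x'$.
\end{assumption}

\begin{theorem}\label{thm:true}
Under Assumption~\ref{as:f}, for every $g>0$ and all $y$, $N$ and $T$,
\[
\E_y[d_T]\le\frac{3}{\kappa^2}N,\qquad
\E_y[n_T]\le T+1+\frac{3}{\kappa^2}N\log N .
\]
\end{theorem}

Assumption~\ref{as:f} is the usual strong mixing condition. It holds whenever
$f$ is bounded above and away from zero, and it is restrictive on non-compact
spaces. Neither assumption implies the other. \citet{jmr} conjectured that
equal weights give the largest trees, so that their constants need not depend
on $\epsilon$. Theorem~\ref{thm:false} refutes this, while
Theorem~\ref{thm:true} gives constants free of $\epsilon$ for mixing models.

When $\epsilon=1$ the weights are equal and the law of the tree does not depend
on $f$, so Theorem~\ref{thm:true} applies with $\kappa=1$. This case also shows
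that its orders in $N$ are optimal. Let $T\ge N$. Two distinct leaves have
distinct ancestors at time $T-k$ with probability $(1-1/N)^k$, whence
$\E_y[d_T]\ge(1-e^{-1})N$. If $P_j$ is the fraction of leaves descending from
particle $j$ of time $T-k$, then $K_{T-k}\ge1/\sum_jP_j^2$ and
$\E_y\sum_jP_j^2\le(k+1)/N$. Hence $\E_y[K_{T-k}]\ge N/(k+1)$ and
$\E_y[n_T]\ge T+N\log N-N$.

The error in \citet{jmr} is in their Section 3.2. There the map
$A_t:i\mapsto a_t^i$ is compared with a map $A'_t$, which keeps the parents
drawn from a uniform component of the weights and gives each other child the
smallest unused parent. The image of $A'_t$ is at least as large as that of
$A_t$, and the same is inferred for compositions. This does not follow. With
$N=3$ one can have $A_t=A'_t=(1,1,2)$, $A_{t+1}=(1,1,3)$ and
$A'_{t+1}=(1,1,2)$; then $A_t\circ A_{t+1}$ takes two values and
$A'_t\circ A'_{t+1}$ only one. The obstacle to a comparison in distribution is
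that $A_t$ influences later weights, so $I_t$ is not independent of $A_t$. The
correctness of their storage algorithm is unaffected.

We now prove Theorem~\ref{thm:true}, writing $\E$ for $\E_y$. Both bounds come
from one inequality, by telescoping. No coupling, auxiliary chain or nonlinear
recursion is needed.

\subsection{From dependent to independent parents}

Let $\mathcal H_t$ be generated by the positions of all particles at all times
$0,\ldots,T$, together with the parents $a_s^i$ for $t<s\le T$. The set $I_t$
is $\mathcal H_t$-measurable.

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:f}, for $1\le t\le T$,
\begin{equation}\label{eq:drift}
K_t(K_t-1)\le\frac{3N}{\kappa^2}\,\E[K_t-K_{t-1}\mid\mathcal H_t].
\end{equation}
\end{lemma}

\begin{proof}
Given the initial positions, the joint density of all other positions and all
parents is
\[
\prod_{s=1}^T\prod_{i=1}^N w_{s-1}^{a_s^i}\,f(x_s^i\mid x_{s-1}^{a_s^i}),
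\]
and the weights are functions of the positions alone. Given the positions, the
parents are therefore independent, as in \citet[Section 3.1]{kjjs24}, and
\[
\p(a_t^i=j\mid\mathcal H_t)
=\frac{w_{t-1}^jf(x_t^i\mid x_{t-1}^j)}{\sum_lw_{t-1}^lf(x_t^i\mid x_{t-1}^l)}
\ge\kappa w_{t-1}^j .
\]
Condition on $\mathcal H_t$ and put $q=K_t$. The number $\nu_j$ of indices
$i\in I_t$ with $a_t^i=j$ stochastically dominates $\Bin(q,\kappa w_{t-1}^j)$,
and $K_t-K_{t-1}=\sum_j(\nu_j-1)^+$. The function
\[
\phi(u)=\E\big[(\Bin(q,u)-1)^+\big]=qu-1+(1-u)^q
\]
is convex on $[0,1]$. For $u\le1/q$, Taylor's formula gives
$\phi(u)\ge\binom q2u^2-\binom q3u^3\ge q(q-1)u^2/3$. By Jensen's inequality,
\[
\E[K_t-K_{t-1}\mid\mathcal H_t]\ge\sum_{j=1}^N\phi(\kappa w_{t-1}^j)
\ge N\phi(\kappa/N)\ge\frac{\kappa^2q(q-1)}{3N}.\qedhere
\]
\end{proof}

The third-order expansion of an occupancy count also appears in \citet{jmr}.
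The two summations below are instances of the variable drift method
\citep{johannsen}, and mirror the computation of the height and length of the
coalescent of \citet{kingman}.

\subsection{Height of the crown}

For integers $1\le q'<q$ we have $(q-q')/(q(q-1))\le1/q'-1/q$. Dividing
\eqref{eq:drift} by $K_t(K_t-1)$ on the event $\{K_t>1\}$ and summing gives
\[
\E[d_T]\le\frac{3N}{\kappa^2}\sum_{t=1}^T
\E\Big[\frac1{K_{t-1}}-\frac1{K_t}\Big]\le\frac{3N}{\kappa^2}.
\]

\subsection{Number of nodes}

Set $K_{-1}=1$. Then \eqref{eq:drift} also holds for $t=0$, because $K_0\le N$.
Dividing it by $K_t$ and using $(q-q')/q\le\log q-\log q'$ gives
\[
\E[n_T]-(T+1)=\sum_{t=0}^T\E[K_t-1]
\le\frac{3N}{\kappa^2}\sum_{t=0}^T\E[\log K_t-\log K_{t-1}]
=\frac{3N}{\kappa^2}\log N .
\]
This proves Theorem~\ref{thm:true}.

\section{Counterexample}\label{sec:counter}

We build a cycle of selections and mutations that keeps two families in
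balance, and then realise it within a state-space model. Throughout, $M$ is a
sufficiently large integer and $N=M^{32}$. Constants in $O(\cdot)$ are absolute,
except in Section~\ref{sec:model}, where they may depend on $\epsilon$. The
exponents are not optimised.

\subsection{The cycle}

Each particle has one of four types, $A$, $B$, $S$ or $L$. In the step from $t$
to $t+1$, each of the $N$ children independently picks a parent with probability
proportional to a deterministic potential $G_t$ of the parent's type. It
inherits that type unless it mutates. A cycle starts with only $A$ and $B$
present and has five stages. Potentials that are not listed equal $1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccl}
\hline
Stage&Steps&Mutations and nominal potentials\\
\hline
1&$M^{25}$&none\\
2&$1$&$A\to S$ with probability $M^{-28}$\\
3&$M$&$G(S)=M^{44/M}$\\
4&$1$&$A\to L$ with probability $M^{-24}$\\
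5&$M$&$G(B)=12^{1/M}$,\quad $G(S)=M^{-25/M}$,\quad $G(L)=(216M^{24})^{1/M}$\\
\hline
\end{tabular}
\end{center}
At the end of the last step, all particles of type $S$ or $L$ are renamed $A$.

We allow small deterministic perturbations of the potentials in stages 3 and 5.
A cycle is \emph{admissible} if, for each type and each initial segment of
either stage, the product of the potentials is within a factor $5/4$ of its
nominal value.

Informally, the mechanism is this. If $A$ is rare, no $S$ is born. Some $L$ are
then born and multiply, and the family of $A$ gains on $B$. If $A$ is common,
some $S$ are born and briefly take over the population. So few $A$ remain in
stage 4 that no $L$ is born, and once $S$ has receded it is $B$ that has gained.

Let $R$ and $R'$, in $[0,\infty]$, be the ratio of the number of $A$ to the
number of $B$ at the start and at the end of a cycle. Define
\[
U(r)=\min\{1,\;M^{-6}r+M^{-24}r^{-4}\},\qquad U(0)=U(\infty)=1 .
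\]

\begin{lemma}\label{lem:cycle}
There is an absolute constant $C>0$ such that, for all large $M$, every
admissible cycle and every starting value $R$,
\[
\E[U(R')]\le U(R)+CM^{-8}.
\]
\end{lemma}

\subsection{Effect of one cycle}

We prove Lemma~\ref{lem:cycle}. We may assume $U(R)<1$, so that
$M^{-6}<R<M^6$. The initial fraction $p=R/(1+R)$ of type $A$ then satisfies
$\min(p,1-p)\ge M^{-6}/2$. Count time from the start of the cycle, and let $t_k$
be the time at which stage $k$ ends. Types at time $t_5$ are taken before the
renaming.

\paragraph{Martingales.}
We use the unnormalised particle measures \citep{delmoral}. Let $Z_0=1$, and let
$Z_{t+1}$ be $Z_t$ times the average potential of the particles at time $t$.
Thus $Z_{t+1}$ is known at time $t$. Let $\gamma_t(x)$ be $Z_t$ times the
fraction of particles of type $x$, so that $Z_t=\sum_x\gamma_t(x)$. Put
\[
m_t(x)=\E[\gamma_t(x)],\qquad W_t(x)=\gamma_t(x)/m_t(x),
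\]
except that for $x=S$, $t<t_2$, and for $x=L$, $t<t_4$, we put $m_t(x)=m_t(A)$
and $W_t(x)=W_t(A)$.

A child picks a parent of type $x$ with probability $\gamma_t(x)G_t(x)/Z_{t+1}$,
and at each step a given type can arise from only one parental type. So
$m_{t+1}(x)/m_t(x)$ is the potential of that parental type times the relevant
transition probability. Moreover, conditionally on the past,
\begin{equation}\label{eq:bin}
W_{t+1}(x)\sim h\,\Bin(N,u),\qquad\text{where }
h=\frac{Z_{t+1}}{Nm_{t+1}(x)}\text{ and }Nhu=W_t(x).
\end{equation}
Each $W(x)$ is thus a nonnegative martingale started at $1$.

By admissibility, the means are within a factor $2$ of the values obtained with
the nominal potentials, ignoring the loss of $A$ through mutation. In
particular,
\begin{align}
&m_t(A),\,m_t(B)\ge M^{-6}/4\quad\text{and}\quad m_t(x)\le2M^{16}
&&\text{for all $t$ and $x$},\label{eq:mAB}\\
&Nm_t(S)\ge pM^4/2\quad\text{and}\quad m_{t_3}(S)\ge pM^{16}/2
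&&\text{for }t_2\le t\le t_3,\label{eq:mS}\\
&Nm_t(L)\ge pM^8/2\ge M^2/4&&\text{for }t_4\le t\le t_5.\label{eq:mL}
\end{align}
At time $t_5$ the means of $A$, $B$, $S$ and $L$ are within a factor $2$ of
\begin{equation}\label{eq:mend}
p,\qquad12(1-p),\qquad pM^{-9},\qquad216p .
\end{equation}

Call $x$ \emph{steady up to $n$} if $|W_t(x)-1|\le1/3$ for all $t\le n$. The
following Bernstein-type bound is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:conc}
Let $n\le t_5$, let $z_1,\ldots,z_n>0$ be deterministic, and put
$D=\sum_{t=1}^nz_t/(Nm_t(x))$. Then
\[
\p\big(\text{$x$ is not steady up to $n$, and $Z_t\le z_t$ for $1\le t\le n$}\big)
\le2e^{-1/(72D)} .
\]
\end{lemma}

Call an event \emph{negligible} if its probability is $O(M^{-8})$. The event in
Lemma~\ref{lem:conc} is negligible whenever $D=O(1/M)$.

\paragraph{Step 1: $A$ and $B$ are steady.}
Let $\Omega_1$ be the event that $W_t(x)\le M^8$ for all $t$ and $x$. Its
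complement has probability at most $4M^{-8}$, by the maximal inequality for
nonnegative martingales. On $\Omega_1$ we have $Z_t\le z_t$, where $z_t=1$ for
$t\le t_1$ and $z_t=8M^{24}$ for $t>t_1$. For $x=A$ or $B$ and $n=t_5$,
\eqref{eq:mAB} gives
\begin{equation}\label{eq:D}
D\le\frac{4M^6}{M^{32}}\big(M^{25}+(2M+2)\,8M^{24}\big)=O(1/M).
\end{equation}
Let $\Omega_2$ be the part of $\Omega_1$ on which $A$ and $B$ are steady up to
$t_5$. Its complement is negligible. On $\Omega_2$, for all $t$,
\[
\gamma_t(A)+\gamma_t(B)\le\tfrac83\big(p+12(1-p)\big)\le32 .
\]

\paragraph{Step 2: if $R\ge M^{-2}$, no $L$ is born.}
Here $p\ge M^{-2}/2$, so $Nm_t(S)\ge M^2/4$ for $t_2\le t\le t_3$ by
\eqref{eq:mS}. At these times $Z_t\le32+M^8m_t(S)$ on $\Omega_2$. Apply
Lemma~\ref{lem:conc} with $x=S$ and $n=t_3$, using this bound as $z_t$ for
$t\ge t_2$ and the bound of Step 1 for $t<t_2$. The terms with $t<t_2$ are
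covered by \eqref{eq:D}, so
\begin{equation}\label{eq:D2}
D\le O(1/M)+(M+1)\big(128M^{-2}+M^{-24}\big)=O(1/M).
\end{equation}
Outside a negligible event, the fraction of $A$ at time $t_3$ is therefore at
most
\[
\frac{\gamma_{t_3}(A)}{\gamma_{t_3}(S)}\le\frac{3p}{pM^{16}/3}=9M^{-16}.
\]
Given any population at time $t_3$ with at most this fraction of $A$, an $L$ is
born with probability at most $N\cdot9M^{-16}\cdot M^{-24}=9M^{-8}$. So the
birth of an $L$ is negligible.

\paragraph{Step 3: if no $S$ is born, $L$ is steady.}
On $\Omega_2\cap\{\text{no $S$ is born}\}$ we have $Z_t\le32+M^8m_t(L)$ for
$t_4\le t\le t_5$. Apply Lemma~\ref{lem:conc} with $x=L$ and $n=t_5$, using this
bound for $t\ge t_4$ and the bound of Step 1 for $t<t_4$. By \eqref{eq:mL} and
\eqref{eq:D}, the estimate \eqref{eq:D2} holds again. So the event that no $S$
is born and $L$ is not steady up to $t_5$ is negligible.

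\paragraph{Step 4: the new ratio.}
Remove from $\Omega_2$ the negligible event of Step 3 and, when $R\ge M^{-2}$,
that of Step 2. Call the result $\Omega$. By \eqref{eq:mend}, on $\Omega$ and at
time $t_5$,
\[
\tfrac p3\le\gamma(A)\le3p,\quad4(1-p)\le\gamma(B)\le36(1-p),\quad
\gamma(S)\le p,\quad\gamma(L)\le432p\,W(L).
\]
In addition, $\gamma(L)=0$ if $R\ge M^{-2}$, and $\gamma(L)\ge72p$ if no $S$ is
born. Since $R'=(\gamma(A)+\gamma(S)+\gamma(L))/\gamma(B)$, on $\Omega$ we have
\begin{enumerate}
\item[(i)] $R/108\le R'\le R\,(1+108\,W_{t_5}(L))$;
\item[(ii)] $R'\le R$ if $R\ge M^{-2}$;
\item[(iii)] $R'\ge2R$ if no $S$ is born.
\end{enumerate}
Use (ii) when $R\ge M^{-2}$, and (i) with $\E[W_{t_5}(L)]=1$ otherwise. This
gives
\begin{equation}\label{eq:up}
\E[R'\1_\Omega]\le R+108M^{-2}.
\end{equation}
The expected number of $S$ born in stage 2 is $NpM^{-28}\le M^4R$. By (i) and
(iii),
\[
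\E[(R')^{-4}\1_\Omega]\le R^{-4}\big(2^{-4}+108^4M^4R\big).
\]
If $108^4M^4R\le1/2$, the right side is at most $R^{-4}$. Otherwise
$1/R=O(M^4)$, and (i) gives $(R')^{-4}=O(M^{16})$ on $\Omega$. In both cases
\begin{equation}\label{eq:down}
\E[(R')^{-4}\1_\Omega]\le R^{-4}+O(M^{16}).
\end{equation}
Multiply \eqref{eq:up} by $M^{-6}$ and \eqref{eq:down} by $M^{-24}$, add them,
and use $U\le1$ on the negligible complement of $\Omega$. This proves
Lemma~\ref{lem:cycle}.

\subsection{From one cycle to many}\label{sec:many}

Start from independent types, uniform on $\{A,B\}$, and run
$k_M=\lfloor M^8/(4C)\rfloor$ admissible cycles. Let $R_k$ be the ratio after
$k$ cycles. As $M\to\infty$, $R_0\to1$ in probability, so $\E[U(R_0)]\le1/4$
for large $M$. By Lemma~\ref{lem:cycle} and the Markov property,
\[
\p(R_{k_M}\in\{0,\infty\})\le\E[U(R_{k_M})]\le\tfrac14+k_MCM^{-8}\le\tfrac12 .
\]
During these cycles, every ancestor of a $B$ is a $B$, and no ancestor of an $A$
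is a $B$. So with probability at least $1/2$, the final population has at least
two ancestors in each generation of the run. The number of steps in the run is
at least
\[
k_MM^{25}\ge M^{33}/(8C)=N^{33/32}/(8C).
\]

The nominal potentials tend to $1$ uniformly as $M\to\infty$. This already rules
out bounds of order $N\log N$ with constants depending only on $\epsilon$. It
remains to obtain a single model for all $M$, with observations drawn from that
model.

\subsection{From cycles to a state-space model}\label{sec:model}

A state is a triple $(t,s,x)$, made of a clock $t$, a sign $s\in\{-1,1\}$ and a
type $x$. The initial state is $(0,1,A)$, and each transition advances the clock
by one. Time is cut into consecutive blocks, indexed by $M=M_0,M_0+1,\ldots$
with $M_0$ large. Block $M$ consists of
\begin{itemize}
\item one transition that redraws the sign uniformly;
\item $M^{64}$ transitions that change only the clock;
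\item one transition that redraws the type uniformly from $\{A,B\}$;
\item the mutations and renamings of $k_M$ cycles, with the sign unchanged.
\end{itemize}
This defines a time-homogeneous $f$ on a countable space. Let $T_M$ be the time
at which block $M$ ends.

Put $b=(1-\sqrt\epsilon)/2$ and $\rho=(1-b^2)/(2b)$. Observations lie in
$[-1/2,1/2]$ and have Lebesgue density
\[
g(y\mid t,s,x)=1+s\,\mathrm{sgn}(y)\,v_t(x).
\]
Here $v_t=0$ unless the step from $t$ to $t+1$ belongs to stage 3 or 5 of a
cycle. In that case $v_t(x)=b-\rho\,\theta_t(x)$, where $\theta_t(x)$ is the
logarithm of the nominal potential. Note that $\theta_t(A)=0$, that $\theta_t$
is constant within a stage, and that $\theta_t(x)=O(M^{-1}\log M)$. For $M_0$
large we have $|v_t|\le2b$, so
$\sqrt\epsilon\le g\le2-\sqrt\epsilon\le1/\sqrt\epsilon$. Assumption~\ref{as:g}
holds.

If all particles have sign $+1$, then in stages 3 and 5 the filter selects with
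the potentials
\[
G_t(x)=\frac{g(y_t\mid t,1,x)}{g(y_t\mid t,1,A)}=1+\theta_t(x)\,\xi_t,
\qquad\xi_t=\frac{-\rho\,\mathrm{sgn}(y_t)}{1+b\,\mathrm{sgn}(y_t)}.
\]
Let $\mathcal A_M$ be the set of observation sequences for which these
potentials make every cycle of block $M$ admissible.

\paragraph{The observations lie in $\mathcal A_M$ with probability at least $1/3$.}
With probability $1/2$, the hidden chain draws the sign $-1$ in block $M$.
Condition on any such hidden path. In stages 3 and 5 of the block, the variables
$\mathrm{sgn}(Y_t)$ are then independent, and equal $\pm1$ with probability
$(1\mp b)/2+O(M^{-1}\log M)$. So the $\xi_t$ are independent and bounded, with
mean
\[
\frac\rho2\Big(\frac{1+b}{1-b}-\frac{1-b}{1+b}\Big)+O(M^{-1}\log M)
=1+O(M^{-1}\log M).
\]
These stages have $O(M^9)$ initial segments $J$ in total, each of length at most
$M$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they
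all satisfy $|\sum_{t\in J}(\xi_t-1)|\le M^{2/3}$. In that case
\[
\sum_{t\in J}\log G_t(x)=\sum_{t\in J}\theta_t(x)\xi_t+O(M^{-1}\log^2M)
=\sum_{t\in J}\theta_t(x)+O(M^{-1/3}\log M),
\]
which gives admissibility for large $M$.

\paragraph{On $\mathcal A_M$ the tree is tall.}
Fix $y\in\mathcal A_M$ and run the filter with $N=M^{32}$. After the signs are
redrawn in block $M$, there are $N^2$ steps with equal weights. At their end,
two given particles have different signs with probability
$\frac12(1-1/N)^{N^2}\le e^{-N}$. By a union bound and symmetry, all signs equal
$+1$ with probability at least $(1-Ne^{-N})/2\ge1/3$. Given this, the types are
redrawn independently and evolve as in Section~\ref{sec:many}. Hence
\begin{equation}\label{eq:tall}
\E_y[d_{T_M}]\ge\frac13\cdot\frac12\cdot\frac{N^{33/32}}{8C}
\qquad\text{for all }y\in\mathcal A_M .
\end{equation}

Recall that $n_T\ge T+d_T$. Averaging \eqref{eq:tall} over the observations
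proves part (a) of Theorem~\ref{thm:false}, with $c=1/(144C)$. The hidden sign
and type are redrawn in every block, so the events $\{Y\in\mathcal A_M\}$ are
independent. By the second Borel--Cantelli lemma, almost surely infinitely many
of them occur. Then \eqref{eq:tall} proves part (b).

\section{Conclusion}

Bounded weights alone do not give a storage cost of $T+O(N\log N)$. Strong
mixing of the transition density does, whatever the weights, and the proof
reduces to the single inequality \eqref{eq:drift}. We have not determined the
worst-case order in $N$ under Assumption~\ref{as:g}, nor the weakest mixing
condition under which the bounds of Theorem~\ref{thm:true} persist.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app}

This is the standard exponential supermartingale argument, as in
\citet{freedman}. Drop $x$ from the notation and put $D_t=z_t/(Nm_t)$. Let
$\tau$ be the first $t$ such that $t=n$, or $|W_t-1|>1/3$, or
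$Z_{t+1}>z_{t+1}$. It is a stopping time for the natural filtration
$(\mathcal F_t)$, because $Z_{t+1}$ is known at time $t$.

Let $|\lambda|\le1/D$. On $\{t<\tau\}$ we have $W_t\le2$ and, in the notation of
\eqref{eq:bin}, $h\le D_{t+1}\le D$. Since $e^v-1\le v+v^2$ for $|v|\le1$,
\[
\E[e^{\lambda W_{t+1}}\mid\mathcal F_t]\le\exp\{Nu(e^{\lambda h}-1)\}
\le\exp\{\lambda W_t+\lambda^2hW_t\}\le\exp\{\lambda W_t+2\lambda^2D_{t+1}\}
\]
on that event. Iterating gives $\E[e^{\lambda(W_\tau-1)}]\le e^{2\lambda^2D}$.
On the event in the lemma, $|W_\tau-1|>1/3$. Markov's inequality with
$\lambda=\pm1/(12D)$ bounds its probability by
\[
2\exp\Big\{-\frac1{36D}+\frac1{72D}\Big\}=2e^{-1/(72D)} .
\]

\end{document}
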